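# Universality, Rational Solutions and Duality for Multiobjective Linear Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective fractional programming problems with affine numerators, denominators and constraints are studied from the viewpoint of real algebraic geometry. When the number of objectives is unrestricted, every bounded open semialgebraic set is affinely isomorphic to the efficient frontier of such a problem on an unbounded polyhedron. On a cube of sufficiently high dimension, the efficient points of a face can form any prescribed semialgebraic subset of that face. Deciding whether an efficient solution exists is complete for the existential theory of the reals, and so is deciding whether the Mond-Weir dual is feasible. Nevertheless, for rational data the rational points are always dense in the efficient set. The shortest of them can have length exponential in the number of objectives.

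**Key words:** duality, efficient solution, existential theory of the reals, multiobjective linear fractional programming, semialgebraic set, universality

## 1. Introduction

Many decision criteria are rates, and different rates usually have different denominators. A single linear ratio can be minimized by linear programming [4]. Linear programming also decides whether a problem with several linear objectives has an efficient solution [8]. It is natural to ask how much of this theory survives when several ratios are minimized together.

We study the problem

$$\text{(MFP)}\qquad \min\ \phi(x)=\left(\frac{f_1(x)}{g_1(x)},\cdots,\frac{f_p(x)}{g_p(x)}\right)^T\quad\text{s.t.}\quad h(x)\leqslant 0,\ x\in X,$$

where $f_i$, $g_i$ and $h_j$ $(j=1,\cdots,m)$ are affine functions on $R^n$. The open set $X$ is given by finitely many strict linear inequalities and contains the polyhedron $P=\{x:h(x)\leqslant0\}$. All $f_i$ and $g_i$ are positive on $X$. Unless specified otherwise, $X$ is the set on which they are all positive.

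DEFINITION 1.1. A point $x\in P$ is efficient if no $x'\in P$ satisfies $\phi(x')\leqslant\phi(x)$ and $\phi(x')\neq\phi(x)$. It is weakly efficient if no $x'\in P$ satisfies $\phi(x')<\phi(x)$. The sets of these points are denoted by $E$ and $E_w$, and $\phi(E)$ is called the efficient frontier.

Liang, Huang and Pardalos [14] obtained efficiency conditions and duality theorems for ratios with $(F,\alpha,\rho,d)$-convex data. Affine data are the basic case of their theory, with $F(x,x_0;a)=a^T(x-x_0)$, $\alpha=1$ and $\rho=0$. Their strong duality theorems start from a given efficient solution. They leave aside whether one exists, whether the dual is feasible, and which sets the efficiency conditions can describe.

Kornbluth and Steuer [13] observed that the efficient set of (MFP) need not be closed or a union of faces. Choo and Atkins [5] proved connectedness results for bounded $P$. Malivert [15] gave necessary and sufficient efficiency conditions, which Yen and Phuong [23] treated as monotone affine variational inequalities. Hoa, Phuong and Yen [9] constructed unbounded problems whose solution sets have many components. Huong, Yao and Yen [11] used semialgebraic geometry to show that the number of components is finite. Recent work concerns improper and approximate solutions [10, 12]. We know of no earlier converse to the semialgebraicity of $E$, and no classification of the complexity of the existence problem.

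DEFINITION 1.2. A set is semialgebraic if it is a finite union of solution sets of finite systems of polynomial equations and strict inequalities. The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the real solvability of such a system with integer coefficients.

It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [19]. We prove three kinds of results.

(i) *Universality.* If the numbers of variables and objectives are unrestricted, the traces of efficient sets on a face of a cube are exactly the semialgebraic subsets of that face. With unbounded $P$, the whole frontier can be an affine copy of any bounded open semialgebraic set. These are counterparts of the theorems of Mnëv [16] on point configurations and of Datta [6] on Nash equilibria.

(ii) *Complexity.* Existence of an efficient solution is $\exists\mathbb R$-complete. It is NP-complete when the number of distinct denominators is bounded by a constant. Feasibility of the Mond-Weir dual is $\exists\mathbb R$-complete.

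(iii) *Rationality.* For rational data, every efficient solution is a limit of rational efficient solutions. This holds although the only efficient point on an edge may be irrational.

Vector inequalities are componentwise, and $e$ is the vector of ones. The length of rational data is the number of bits in their encoding.

Section 2 treats the efficiency conditions and their rational solutions. Section 3 contains the universality theorems. Existence and duality are studied in Section 4, and Section 5 gives some final remarks.

## 2. Efficiency Conditions

We first recall the conditions of [15], together with a strict complementarity property.

LEMMA 2.1. *Let $x\in P$ and $y=\phi(x)$. Then $x\in E$ if and only if there are $\tau>0$ and $\lambda\geqslant0$ such that*

$$\sum_{i=1}^p\tau_i(f_i-y_ig_i)+\sum_{j=1}^m\lambda_jh_j\equiv0\tag{1}$$

*as an affine function. The same criterion with $\tau\geqslant0$, $\tau\ne0$ describes $E_w$.*

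*If $x\in E$, every neighborhood of $x$ contains a point $x'\in P$ with $\phi(x')=y$ for which the multipliers can be chosen so that $\tau>0$, and $\lambda_j>0$ exactly when $h_j(x')=0$.*

*Proof.* Identity (1) gives $\sum_i\tau_ig_i(x')(\phi_i(x')-y_i)\geqslant0$ for all $x'\in P$. This proves sufficiency in both cases.

If $x\in E$, the linear program

$$\min\ \sum_i(f_i-y_ig_i)(x')\quad\text{s.t.}\quad (f_i-y_ig_i)(x')\leqslant0\ \ (i=1,\cdots,p),\quad h(x')\leqslant0$$

has value zero and optimal set $\{x'\in P:\phi(x')=y\}$. An optimal dual solution gives (1) with $\tau\geqslant e$. Take a strictly complementary pair of optimal solutions [20], with primal part $x^1$. Every point $(1-\varepsilon)x+\varepsilon x^1$, $0<\varepsilon\leqslant1$, has the last property of the lemma.

If $x\in E_w$, the minimum of $\max_i(f_i-y_ig_i)$ over $P$ is zero. Linear programming duality then gives (1) with $\tau\geqslant0$ and $e^T\tau=1$. □

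The gradient and the value of (1) at $x$ give conditions (4) and (5) of [14], after rescaling the multipliers. By considering the support of $\tau$, we also see that $E_w$ is the union of the efficient sets of the nonempty subfamilies of objectives.

The usual scalarizations do not preserve rationality. For example, the sum and the maximum of $x$ and $2/x$ on $[1,2]$ are both minimized at $\sqrt2$. We therefore use other parameters. For each objective we prescribe either its value $y_i$ or the quotient $\tau_i/g_i(x)$. Every such choice makes (1) a skew-symmetric linear system. When only quotients are prescribed, this is the operator used in [23].

Write $x=(\xi_1,\cdots,\xi_n)/\xi_0$, and identify affine functions with their coefficient vectors in $R^{n+1}$, so that $f_i^T\xi=\xi_0f_i(x)$. Fix $J\subseteq\{1,\cdots,m\}$, and let $O$ be an open box with rational vertices or all of $R^n$. For $I\subseteq\{1,\cdots,p\}$ and a positive vector $s\in R^p$, let $C$ be the matrix with columns $f_i-s_ig_i$ $(i\in I)$ and $h_j$ $(j\in J)$. Put

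$$M(I,s)=\begin{pmatrix}\sum_{i\notin I}s_i(f_ig_i^T-g_if_i^T)&C\\-C^T&0\end{pmatrix}.$$

Let $\Sigma(I,s)$ denote the following homogeneous linear system in $\zeta=(\xi,\tau_I,\lambda_J)$:

$$M(I,s)\zeta=0,\quad \xi_0>0,\quad \tau_I>0,\quad\lambda_J>0,\quad h_j^T\xi<0\ \ (j\notin J),\quad x\in O.$$

Every solution has $x\in P$, and $\phi_i(x)=s_i$ for $i\in I$. Moreover,

$$(f_ig_i^T-g_if_i^T)\xi=(g_i^T\xi)\,(f_i-\phi_i(x)g_i).\tag{2}$$

Thus (1) holds with $\tau_i=s_ig_i^T\xi>0$ for $i\notin I$, and so $x\in E\cap O$.

The next lemma shows that one of the two parameters of an objective can always be varied while the parameters of all other objectives stay fixed.

LEMMA 2.2. *Suppose that $\Sigma(I,s)$ is solvable and $i\notin I$. Then there are $I'\in\{I,I\cup\{i\}\}$ and a nonempty open interval of positive numbers such that $\Sigma(I',s')$ is solvable whenever $s_i'$ lies in that interval and $s_k'=s_k$ for $k\neq i$.*

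*Proof.* Let $\zeta$ be a solution, and put $M=M(I,s)$ and $y_i=\phi_i(x)$. Let $a$ and $b$ be the vectors $f_i-y_ig_i$ and $g_i$, extended by zeros to the dimension of $\zeta$. Then $a^T\zeta=0$ and $b^T\zeta>0$. Replacing $s_i$ by $s_i+\sigma$ adds $\sigma(ab^T-ba^T)$ to $M$.

Suppose first that $a=M\eta$ for some $\eta$. Skew-symmetry gives $a^T\eta=0$. Hence $\zeta'=\zeta+\varepsilon\eta$ satisfies $a^T\zeta'=0$ and

$$\big(M+\sigma(ab^T-ba^T)\big)\zeta'=(\varepsilon+\sigma b^T\zeta')\,a.$$

The right-hand side vanishes for $\sigma=-\varepsilon/b^T\zeta'$. For small $|\varepsilon|$ the strict inequalities persist, and these values of $\sigma$ cover a neighborhood of zero. We may take $I'=I$.

Otherwise $a$ is not in the range of $M$, which equals $(\ker M)^\perp$. Choose $\eta\in\ker M$ with $a^T\eta\ne0$. For small $|\varepsilon|$, the vector $\zeta'=\zeta+\varepsilon\eta$ still solves $\Sigma(I,s)$. The corresponding values of the $i$th objective,

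$$s_i'=y_i+\varepsilon\,\frac{a^T\eta}{b^T\zeta'},$$

cover a neighborhood of $y_i$. By (2), adjoining the coordinate $\tau_i=s_ib^T\zeta'>0$ gives a solution of $\Sigma(I\cup\{i\},s')$. □

We use the following bound of Basu, Pollack and Roy [2, Section 4]. Suppose that a system of strict polynomial inequalities in $k$ variables, of degree at most $D\geqslant2$ and with integer coefficients of length at most $\ell$, is solvable. Then it has a rational solution of length $\ell D^{O(k)}$. The bound does not depend on the number of inequalities.

THEOREM 2.1. *(Rational Solutions) Let (MFP) have rational data of length $L$. Then the rational points are dense in $E$ and in $E_w$. Each of these sets, if nonempty, contains a rational point of length at most $(2p)^{O(p)}L^{O(1)}$.*

*Proof.* Since $E_w$ is a union of efficient sets of subproblems, it suffices to treat $E$. Let $O$ meet $E$. By Lemma 2.1, there is a point $x\in E\cap O$ whose multipliers $\lambda_j$ are positive exactly on its active set $J$. By (2), the system $\Sigma(\emptyset,s)$ is solvable for $s_i=\tau_i/g_i(x)$.

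Apply Lemma 2.2 to $i=1,\cdots,p$ in turn. At step $i$, choose the new $s_i$ transcendental over $\mathbb Q(s_1,\cdots,s_{i-1})$. We obtain a solvable system $\Sigma(I,s)$ in which $s_1,\cdots,s_p$ are algebraically independent.

Keep $I$ fixed, and let $W(s)$ be the matrix of all equations and strict inequalities of this system. Its entries are affine in $s$, and the coefficient matrix of each $s_i$ has rank at most two. Every minor of $W$ therefore has degree at most two in each $s_i$. By algebraic independence, a minor which vanishes at $s$ vanishes identically. Let $\Omega$ be the set of positive vectors $s'$ at which every other minor has the same sign as at $s$. This set is open and contains $s$.

By Motzkin's theorem, $\Sigma(I,s')$ is unsolvable exactly when some linear dependence among the rows of $W(s')$ has nonnegative coefficients on the strict rows, not all zero. Every dependence is a sum of dependences of minimal support whose signs agree with it. We may thus restrict attention to minimal supports. These supports and their sign patterns are determined, through Cramer's rule, by the signs of the minors. Consequently $\Sigma(I,s')$ is solvable for every $s'\in\Omega$.

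Choose a rational $s'\in\Omega$. The rational linear system $\Sigma(I,s')$ has a rational solution, which gives a rational point of $E\cap O$. This proves density.

For the bound, take $O=R^n$. After denominators are cleared, $\Omega$ is defined by strict inequalities of degree at most $2p$ in $p$ variables, with coefficients of length $L^{O(1)}$. Thus $s'$ can be chosen of length $(2p)^{O(p)}L^{O(1)}$. A solvable rational linear system has a solution of length polynomial in its own length. □

## 3. Universality

We first express semialgebraic sets through linear systems with parameters. Related representations occur in interval analysis [1]. In both lemmas, rational polynomials lead to rational systems, and the construction takes polynomial time when their degrees are bounded.

LEMMA 3.1. *Let $T\subseteq[0,1]^d$ be semialgebraic. There is a finite system*

$$(a_i-\theta_{k(i)}b_i)^Tz=0,\tag{3}$$

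*with one parameter in each equation, such that $\theta\in[0,1]^d$ belongs to $T$ exactly when (3) has a solution $z\geqslant0$ with $z_1>0$.*

*Proof.* Write $T=\bigcup_rT_r$, where each $T_r$ is defined in the cube by conditions of the forms $q(\theta)=0$ and $q(\theta)>0$. Introduce variables $\mu_r\geqslant0$ and the equation $z_1=\sum_r\mu_r$. For a condition $q=0$ of $T_r$, impose $q(\theta)\mu_r=0$. For a condition $q>0$, impose $q(\theta)\nu=\mu_r$ with a new variable $\nu\geqslant0$.

These equations can always be solved with $\mu_r=0$. They can be solved with $\mu_r>0$ exactly when $\theta\in T_r$. Finally, compute each product of a monomial and a variable by a chain of equations $z'=\theta_kz''$ in new nonnegative variables. □

LEMMA 3.2. *Let $U\subseteq(0,1)^d$ be open and semialgebraic. There are disjoint nonempty finite sets $N_1,\cdots,N_d$ and a finite system of strict homogeneous linear inequalities in variables $u_l,v_l$ $(l\in\bigcup_kN_k)$ and $z$ with the following properties:*

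(i) *The system includes $0<u_l<v_l$ and $z>0$, and each inequality contains at most one $u_l$.*

(ii) *A vector $\theta$ belongs to $U$ exactly when the system has a solution satisfying*

$$u_l=\theta_kv_l\qquad(l\in N_k,\ k=1,\cdots,d).\tag{4}$$

*Proof.* By the finiteness theorem [3, Theorem 2.7.2],

$$U=\bigcup_r\{\theta\in(0,1)^d:q(\theta)>0\text{ for all }q\in\mathcal Q_r\}\tag{5}$$

for finitely many finite families $\mathcal Q_r$ of polynomials. The statements about rationality and running time refer to this description. Scale the polynomials so that $|q|<1$ on the cube. In positive variables $\mu_r,\nu_r$, consider

$$\nu_r<(1+q(\theta))\mu_r\quad(q\in\mathcal Q_r),\qquad\sum_r\nu_r>\sum_r\mu_r.\tag{6}$$

A solution has $\nu_r>\mu_r$ for some $r$, and then all $q\in\mathcal Q_r$ are positive. Conversely, if they are all positive, take $\mu_r=1$, take $\nu_r$ slightly above 1, and make the other pairs small. Thus, for $\theta\in(0,1)^d$, system (6) is solvable exactly when $\theta\in U$.

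Consider a nonconstant term $c\,\theta_{k_1}\cdots\theta_{k_t}$ of a polynomial in $\mathcal Q_r$. Introduce new indices $l_1\in N_{k_1},\cdots,l_t\in N_{k_t}$ and a variable $\pi>0$. If $c>0$, impose

$$v_{l_1}<\mu_r,\quad v_{l_2}<u_{l_1},\quad\cdots,\quad v_{l_t}<u_{l_{t-1}},\quad\pi<u_{l_t}.$$

If $c<0$, impose the reverse inequalities. Under (4), the possible values of $\pi$ are all positive numbers below, respectively above, $\theta_{k_1}\cdots\theta_{k_t}\mu_r$. Replace this product by $\pi$ in (6). The replacement decreases the right-hand side by an amount which can be made arbitrarily small, so solvability is unchanged.

Add one further index to each $N_k$, and include all inequalities $0<u_l<v_l$. Under (4), these force $\theta\in(0,1)^d$. The vector $z$ consists of the variables $\mu$, $\nu$ and $\pi$. □

### 3.1. EFFICIENT POINTS ON A FACE

With linear objectives, the efficient points of a face form a union of faces. With ratios, the only restrictions are the evident ones.

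THEOREM 3.1. *Consider the problems (MFP) whose feasible set is a cube $[0,1]^d\times[0,1]^N$, where $N$ and $p$ are arbitrary.*

(i) *The sets $\{\theta\in[0,1]^d:(\theta,0)\in E\}$ are exactly the semialgebraic subsets of $[0,1]^d$.*

(ii) *The sets $\{\theta\in(0,1)^d:(\theta,0)\in E_w\}$ are exactly the relatively closed semialgebraic subsets of $(0,1)^d$.*

*Proof.* Both $E$ and $E_w$ are semialgebraic by the Tarski–Seidenberg theorem, and $E_w$ is closed by continuity. It remains to realize a given set $S$.

With a form $(a_i-\theta_{k(i)}b_i)^Tz$, scaled so that $\|a_i\|_1+\|b_i\|_1<1$, associate the ratio

$$\psi_i(\theta,z)=1+\frac{\theta_{k(i)}+a_i^Tz}{1+b_i^Tz}.$$

Written as a single fraction, it has positive numerator and denominator on the cube. Also,

$$\psi_i(\theta',z)-\psi_i(\theta,0)=\frac{\theta'_{k(i)}-\theta_{k(i)}+(a_i-\theta_{k(i)}b_i)^Tz}{1+b_i^Tz}.\tag{7}$$

(i) Apply Lemma 3.1 to $[0,1]^d\setminus S$, and list each form in (3) with both signs. Use the objectives $\psi_i$, $1+\theta_k$, $2-\theta_k$ $(k=1,\cdots,d)$ and $2-z_1$.

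By (7), a point $(\theta',z)$ is at least as good as $(\theta,0)$ exactly when $\theta'=\theta$ and $z$ solves (3). In that case only the last objective can change. Every nonnegative solution of (3) can be scaled into the cube. Hence $(\theta,0)$ is dominated exactly when $\theta\notin S$.

(ii) Apply Lemma 3.2 to $(0,1)^d\setminus S$, substitute (4), and rename $(v,z)$ as $z$. This gives a system $(a_i-\theta_{k(i)}b_i)^Tz<0$ which includes $z>0$. Use the objectives $\psi_i$ and $2-\theta_k$.

If $(\theta',z)$ is strictly better than $(\theta,0)$ in every objective, then $\theta'>\theta$, and (7) shows that $z$ solves the system. Conversely, scale a solution into the cube and take $\theta'=\theta+\varepsilon e$ with small $\varepsilon>0$. By (7), this improves every objective. □

In particular, let $\theta_0\in(0,1)$ be any algebraic number. There is a problem with rational data and an edge on which the only efficient point has coordinate $\theta_0$. By Theorem 2.1, rational efficient points accumulate there, but for irrational $\theta_0$ they all lie outside the edge.

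### 3.2. EFFICIENT FRONTIERS

Theorem 3.1 gives no control outside one face. To control all efficient solutions, we use the effect behind Simpson's paradox [22]. If $u_1/v_1\ne u_2/v_2$, a small change of the four variables can lower both rates while raising the pooled rate $(u_1+u_2)/(v_1+v_2)$. If the two rates are equal, this is impossible. Efficiency can therefore enforce the nonlinear equations (4).

THEOREM 3.2. *(Universality) Let $U\subset R^d$ be a bounded open semialgebraic set. There is a problem (MFP), with $X=\{x:Bx>0\}$ and $P=\{x:Bx\geqslant e\}$ for a matrix $B$, such that*

(i) *$E=E_w$;*

(ii) *$\phi(E)=\Lambda(U)$ for an injective affine map $\Lambda$;*

(iii) *$E$ is homeomorphic to $U\times R^K\times[0,\infty)$ for some $K$.*

*If $U$ is given by (5) with rational polynomials, the data are rational and computable. If the degrees are bounded, they are computable in polynomial time.*

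*Proof.* After an affine change of coordinates, $U\subseteq(0,1)^d$. Take the system of Lemma 3.2. Add variables $\delta_1,\cdots,\delta_{d-1}$, and put

$$\delta_d=-\sum_{k<d}\delta_k,\qquad\bar u_k=\delta_k+\sum_{l\in N_k}u_l,\qquad\bar v_k=\sum_{l\in N_k}v_l.$$

Let $x=(u,v,z,\delta_1,\cdots,\delta_{d-1})$. Let $Bx>0$ consist of the inequalities of the lemma and $\bar u_k<\bar v_k$ for all $k$. Set $h(x)=e-Bx$, and minimize the ratios

$$\frac{u_l}{v_l}\quad\Big(l\in\bigcup_kN_k\Big),\qquad\frac{\bar v_k-\bar u_k}{\bar v_k}\quad(k=1,\cdots,d).\tag{8}$$

Their numerators and denominators are linear forms, positive on $X$.

Consider a weakly efficient point, and denote its objective values by $y_l$ and $1-\theta_k$. The constant term of (1) is $e^T\lambda$, so $\lambda=0$. Thus there are nonnegative multipliers $\tau_l,\sigma_k$, not all zero, such that

$$\sum_l\tau_l(u_l-y_lv_l)-\sum_k\sigma_k(\bar u_k-\theta_k\bar v_k)\equiv0.\tag{9}$$

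The coefficient of $u_l$ gives $\tau_l=\sigma_k$ for $l\in N_k$. The coefficient of $\delta_k$ gives $\sigma_k=\sigma_d$. All multipliers are therefore equal and positive. The coefficient of $v_l$ now gives $y_l=\theta_k$ for $l\in N_k$. Hence the point satisfies (4). Since $\bar u_k=\theta_k\bar v_k$ at this point, it also satisfies $\delta=0$.

Conversely, if a feasible point satisfies (4) and $\delta=0$, then (9) holds with all multipliers equal to 1. The point is efficient by Lemma 2.1. We have proved

$$E=E_w=\{x\in P:\ \delta=0\text{ and (4) holds for some }\theta\}.\tag{10}$$

Every point of $X$ has a positive multiple in $P$. By Lemma 3.2, the vectors $\theta$ occurring in (10) are therefore exactly those in $U$. This proves (i) and (ii), where $\Lambda(\theta)$ lists each $\theta_k$ exactly $|N_k|$ times, followed by the numbers $1-\theta_k$.

For (iii), write $\omega=(v,z)\in R^{K+1}$. Substituting (4) and $\delta=0$ identifies $E$ homeomorphically with

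$$\{(\theta,\omega):\theta\in U,\ B(\theta)\omega\geqslant e\},$$

where $B(\theta)$ is affine in $\theta$. A solution of $B(\theta)c>0$ remains a solution for nearby $\theta$. A partition of unity thus gives a continuous map $c$ on $U$ with $B(\theta)c(\theta)>0$, and in particular $c_1(\theta)>0$.

Each $\omega$ has a unique representation $\omega'+t\,c(\theta)$ with $\omega_1'=0$. In these coordinates the constraints become

$$t\geqslant\max_j\frac{1-B_j(\theta)\omega'}{B_j(\theta)c(\theta)},$$

where $B_j$ is the $j$th row. Hence $E$ is homeomorphic to the epigraph of a continuous function on $U\times R^K$, which proves (iii). □

For rational data, openness cannot be omitted. By Theorem 2.1, the set $\Lambda(\{1/\sqrt2\})$ is not such a frontier for any injective rational affine map $\Lambda$. We next show that the exponential factor in Theorem 2.1 cannot be omitted either.

COROLLARY 3.1. *For each $d\geqslant1$ there is a problem (MFP) with $5d-2$ objectives and data of length $O(d^2)$ such that $E\ne\emptyset$ and every rational weakly efficient solution has length greater than $2^{d-1}$.*

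*Proof.* Apply Theorem 3.2 to the subset of $(0,1)^d$ defined by $\theta_1<1/2$ and $\theta_{k+1}<\theta_k^2$. Lemma 3.2 uses $1+3(d-1)+d$ indices, so (8) has $5d-2$ objectives. Every weakly efficient point has $0<u_l/v_l<2^{-2^{d-1}}$ for $l\in N_d$. Hence the denominator of $u_l$ and the numerator of $v_l$ together have more than $2^{d-1}$ bits. □

COROLLARY 3.2. *Every finite simplicial complex is homotopy equivalent to the efficient set of a problem (MFP) with rational data. No algorithm decides whether such an efficient set is simply connected.*

*Proof.* Let the complex have vertices $1,\cdots,d$. For each nonempty face $\sigma$, put

$$U_\sigma=\{\theta\in(0,1)^d:\theta_k>\theta_l\text{ for all }k\in\sigma,\ l\notin\sigma\}.$$

A family of these open convex sets has a common point exactly when the faces form a chain. By the nerve theorem, their union is homotopy equivalent to the barycentric subdivision of the complex. Apply Theorem 3.2 to this union. The construction is effective, and simple connectivity of finite complexes is undecidable by the Adian–Rabin theorem [18]. □

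## 4. Existence and Duality

In the complexity statements of this section, the input consists of the rational coefficients of (MFP). We use the following consequence of Mnëv's theorem [16, 21]; see also [19]. Given a nonzero sign for each triple of labels, it is $\exists\mathbb R$-complete to decide whether there are points in the plane whose triples have these orientations.

The orientation conditions are strict quadratic inequalities. They are invariant under translations and positive dilations, so all coordinates may be required to lie in $(0,1)$.

### 4.1. EXISTENCE OF EFFICIENT SOLUTIONS

THEOREM 4.1. *The problems of deciding whether $E\neq\emptyset$ and whether $E_w\ne\emptyset$ have the following complexity.*

(i) *For $p=1$, they are solvable in polynomial time.*

(ii) *For each fixed $r$, they belong to NP when there are at most $r$ distinct denominators. They are NP-hard already for two objectives with the same denominator.*

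(iii) *Without these restrictions, they are $\exists\mathbb R$-complete.*

*Proof.* (i) This is classical. One tests whether the Charnes–Cooper program [4] has an optimal solution with positive homogenizing variable.

(ii) Let $G_1,\cdots,G_r$ be the denominators, and define the rational polyhedron

$$D=\Big\{(\tau,\lambda,c):\ \tau\geqslant e,\ \lambda\geqslant0,\ \sum_i\tau_if_i-\sum_kc_kG_k+\lambda^Th\equiv0\Big\}.$$

For weak efficiency, replace $\tau\geqslant e$ by $\tau\geqslant0$, $e^T\tau=1$. By Lemma 2.1, a solution exists exactly when some $x\in P$ and $(\tau,\lambda,c)\in D$ satisfy

$$\sum_{i:\,g_i=G_k}\tau_if_i(x)=c_kG_k(x),\qquad k=1,\cdots,r.\tag{11}$$

Both polyhedra are generated by points and recession directions of polynomial length [20]. For fixed $x$, the $r$ equations (11) are linear on $D$. By Carathéodory's theorem, they then have a solution which combines at most $r+1$ generators of $D$. Fix this solution and apply the same argument to $x$.

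A certificate consists of these at most $2r+2$ generators. Their membership in the polyhedra or recession cones is checked directly. What remains is a quadratic system in at most $2r+2$ coefficients, which is decidable in polynomial time for fixed $r$ [2].

For hardness we use a long parametric path, as in [7, 17]. Take a 3-SAT formula with $k$ variables, and let

$$H=\{\xi\in R^{2k}:\ 0\leqslant\xi_0\leqslant1,\ \ \xi_j\geqslant|2\xi_{j-1}-1|\ \ (j=1,\cdots,2k-1)\}.$$

Let $\Gamma\subset H$ be the path on which $\xi_j=|2\xi_{j-1}-1|$ for all $j\geqslant1$. Consider the objectives

$$1+\xi_0,\qquad2-\xi_0+\sum_{j\geqslant1}4^{-j}\xi_j.\tag{12}$$

For $\xi\in H$, let $\gamma\in\Gamma$ have $\gamma_0=\xi_0$, and put $\varepsilon_j=\xi_j-|2\xi_{j-1}-1|\geqslant0$. Induction gives $|\xi_j-\gamma_j|\leqslant\sum_{l\leqslant j}2^{j-l}\varepsilon_l$, and hence $\xi_j-\gamma_j\geqslant\varepsilon_j-\sum_{l<j}2^{j-l}\varepsilon_l$. Therefore

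$$\sum_{j\geqslant1}4^{-j}(\xi_j-\gamma_j)\geqslant\sum_{l\geqslant1}4^{-l}\varepsilon_l\Big(1-\sum_{j=l+1}^{2k-1}2^{l-j}\Big),$$

which is positive unless $\xi\in\Gamma$. Along $\Gamma$, the second objective strictly decreases as $\xi_0$ increases, because the sum in (12) has Lipschitz constant less than 1. Thus all points of $\Gamma$ are efficient in $H$. Any other point with $\xi_0>0$ is strictly improved in both objectives by a point of $\Gamma$ with slightly smaller $\xi_0$.

Represent the $i$th Boolean variable by $\xi_{2i-2}$ and its negation by $1-\xi_{2i-2}$. Define an open polyhedron $V$ by requiring that $\xi_0>0$, that $\xi_{2i-1}>1/2$ for all $i$, and that the sum of the three literals of each clause exceed $3/4$. The objectives (12) are affine, so an improving segment contains improving points arbitrarily close to its initial point. The efficient and weakly efficient sets of $H\cap V$ are therefore both $\Gamma\cap V$.

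On $\Gamma\cap V$ each literal lies in $[0,1/4)\cup(3/4,1]$, and rounding gives a satisfying assignment. Conversely, given a satisfying assignment, start with $\xi_{2k-1}=3/4$ and work backwards by $\xi_{j-1}=(1\pm\xi_j)/2$. Choose the minus sign exactly when $\xi_{j-1}$ represents a false variable. This gives a point of $\Gamma\cap V$.

Finally, substitute $\xi=x/t$ and impose $t\geqslant1$. Replace each linear inequality $\ell(\xi)\geqslant0$ of $H$ by $t\ell(x/t)\geqslant0$, and each inequality $\ell(\xi)>0$ of $V$ by $t\ell(x/t)\geqslant1$. The resulting closed polyhedron is mapped onto $H\cap V$ by $(x,t)\mapsto x/t$. The objectives (12) become two ratios with denominator $t$.

(iii) Lemma 2.1 gives an existential polynomial description in $(x,y,\tau,\lambda)$, which proves membership. For hardness, apply Theorem 3.2 to the set of point configurations in the open unit square with prescribed orientations. □

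For nonempty bounded $P$ an efficient solution always exists. The same complexity then appears in optimization over the efficient set.

COROLLARY 4.1. *Given (MFP) on a unit cube and a vector $c$ of zeros and ones, it is $\exists\mathbb R$-complete to decide whether some $x\in E$ satisfies $c^Tx\leqslant0$.*

*Proof.* Membership follows from Lemma 2.1. Let $S\subseteq[0,1]^d$ be defined by the orientation inequalities $q>0$. Its complement is the union of the sets $\{q=0\}$ and $\{-q>0\}$, so the construction of Theorem 3.1(i) takes polynomial time. Take $c^Tx=e^Tz$. □

### 4.2. MOND-WEIR DUAL

The first dual in [14] is

$$\begin{aligned}\text{(MFD1)}\quad\max\ &\phi(w)\\ \text{s.t.}\ \ &\sum_i\tau_i\nabla\phi_i(w)+\sum_j\lambda_j\nabla h_j=0,\quad\lambda^Th(w)\geqslant0,\\&\tau>0,\quad e^T\tau=1,\quad\lambda\geqslant0,\quad w\in X.\end{aligned}$$

THEOREM 4.2. *For the problem constructed in Theorem 3.2, the objective values of the feasible solutions of (MFD1) form exactly the set $\Lambda(U)$. Deciding whether (MFD1) is feasible is $\exists\mathbb R$-complete.*

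*Proof.* Let $(w,\tau,\lambda)$ be dual feasible. The ratios (8) are homogeneous of degree zero, so $w^T\nabla\phi_i(w)=0$. Multiplying the dual equation by $w^T$ gives $\lambda^TBw=0$. Since $Bw>0$, we have $\lambda=0$. The dual equation becomes

$$\sum_i\frac{\tau_i}{g_i(w)}\big(f_i-\phi_i(w)g_i\big)\equiv0.$$

By Lemma 2.1, any positive multiple of $w$ which lies in $P$ is efficient. Hence $\phi(w)\in\Lambda(U)$.

Conversely, every efficient point is dual feasible with the rescaled multipliers of (1). Hardness now follows as in Theorem 4.1(iii). Membership follows by clearing the positive denominators with auxiliary variables. □

### 4.3. SCHAIBLE DUAL

The second dual in [14] is

$$\begin{aligned}\text{(MFD2)}\quad\max\ &y\\ \text{s.t.}\ \ &\sum_i\tau_i(\nabla f_i-y_i\nabla g_i)+\sum_j\lambda_j\nabla h_j=0,\\&f_i(w)\geqslant y_ig_i(w)\ \ (i=1,\cdots,p),\quad\lambda^Th(w)\geqslant0,\\&\tau>0,\quad e^T\tau=1,\quad y\geqslant0,\quad\lambda\geqslant0,\quad w\in X.\end{aligned}$$

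THEOREM 4.3. *For either (MFD1) or (MFD2), it is $\exists\mathbb R$-complete to decide whether there are primal and dual feasible solutions with equal objective values. If such a pair exists, there is a rational one of length $(2p)^{O(p)}L^{O(1)}$. For the problems of Corollary 3.1, every rational pair has length $2^{\Omega(p)}$.*

*Proof.* A feasible solution of (MFD1) gives one of (MFD2) by setting $y=\phi(w)$ and rescaling the multipliers. For a feasible solution of (MFD2), the affine function $\sum_i\tau_i(f_i-y_ig_i)+\lambda^Th$ is constant and is nonnegative at $w$. Thus

$$\sum_i\tau_ig_i(x)(\phi_i(x)-y_i)\geqslant0\qquad(x\in P),$$

and any feasible $x$ with $\phi(x)=y$ is efficient.

Conversely, if $x$ is efficient, (1) gives feasible solutions of both duals with $w=x$ and value $\phi(x)$. For rational $x$, the multipliers solve a rational linear system, and their length can be bounded polynomially in $L$ and the length of $x$. The assertions follow from Theorems 2.1 and 4.1 and Corollary 3.1. □

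## 5. Concluding Remarks

For affine data, the efficiency conditions of [14] are necessary and sufficient, and linear programming checks them at any given rational point. Their solvability is nevertheless as hard as that of an arbitrary system of real polynomial inequalities. Unless $\mathrm{NP}=\exists\mathbb R$, no dual problem can supply short, efficiently verifiable certificates of existence for all instances. Theorem 4.1 traces this obstruction to the presence of many different denominators. Theorem 2.1 shows that one feature of linear programming does survive: rational problems which have efficient solutions have rational ones.

Several questions remain. We have not characterized all efficient frontiers, and our universality constructions use a growing number of objectives. The bounds $2^{\Omega(p)}$ and $(2p)^{O(p)}$ for the length of a rational solution differ by a logarithm in the exponent. Finally, we have not treated the extended Bector type dual of [14], whose convexity assumptions concern the product of the denominators.
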